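# Sharp pseudomonotonicity assumptions for the nonemptiness and boundedness of solution sets of vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Fan, Jing and Zhong (J Glob Optim 63:181–193, 2015) proved that a vector variational inequality has a nonempty bounded solution set if and only if each of its linear scalarizations has one, provided that all scalarizations are pseudomonotone. In this paper, pseudomonotonicity is assumed only for the weights in a prescribed nonempty set $W$. Their other assumptions are kept; in particular, the space is finite dimensional, or it is reflexive with a well-positioned constraint set and a compact set of weights. For every such constraint set $K$ of dimension at least two, we determine the sets $W$ for which each implication survives. If $K$ is unbounded, the implication from the scalar problems to the vector problem survives only when $W$ already forces pseudomonotonicity at every weight. The converse can need much less: in finite dimensions, with $m$ criteria, pseudomonotonicity of the $m$ components is enough. For $m\ge2$ this improvement fails on every $K$ that is not locally compact. All counterexamples are single-valued and continuous.

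**Keywords** Vector variational inequality · Nonemptiness and boundedness · Scalarization · Pseudomonotone mapping · Local compactness

**Mathematics Subject Classification** 49J40 · 47H05 · 90C29

## 1 Introduction

Vector variational inequalities (*VVIs*) go back to Giannessi [2] and include the first order optimality conditions of vector optimization. A standard way to study them is to weight the criteria and solve the resulting scalar variational inequalities. It is therefore useful to know which properties pass between the vector problem and its scalarizations. One of the most studied is that the solution set is nonempty and bounded.

For scalar pseudomonotone problems, this property was characterized by Crouzeix [3], Daniilidis and Hadjisavvas [4] and He [5]. Flores-Bazán and Vera [6] obtained a scalar characterization for convex vector optimization. Hu and Fang [7] gave sufficient conditions and necessary conditions for pseudomonotone (*VVIs*). Huang, Fang and Yang [8] proved in finite dimensions that the property passes from the scalarizations to the vector problem, and that it passes back under an additional recession condition. Fan, Jing and Zhong [1] removed that condition by a connectedness argument and extended the equivalence to reflexive spaces. Related results on connectedness of solution sets are in [9,10].

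The equivalence in [1,8] assumes that *every* scalarization of the mapping is pseudomonotone. Since pseudomonotonicity is not preserved by sums, this cannot be checked one criterion at a time. It is natural to ask at which weights the assumption is really needed.

We answer this question, separately for the two implications and for each constraint set $K$ allowed in [1]. The only case left aside is the passage from the scalar problems to the vector problem when $K$ is a line or a half-line. The results hold for general ordering cones. For $\mathbb R^m_+$ with $m\ge 2$, where the weights form a simplex, they read as follows when $K$ is unbounded and $\dim K\ge2$.

- To pass from the scalar problems to the vector problem, one needs a set of weights that contains the vertices and whose closure contains the edges. Such a set forces pseudomonotonicity at all weights, so this half of [1] cannot be improved by discarding weights.
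- To pass from the vector problem to the scalar problems, the vertices are necessary and sufficient if $K$ is locally compact. Otherwise the edges are needed as well.

The positive results use partitions of unity and a fixed point theorem, in the manner of Browder [11], in place of the connectedness argument of [1]. The main construction, Theorem 3.3, gives an affine family of operators with an unsolvable member, although all members outside a small neighborhood of it are pseudomonotone. It works on every well-positioned set that is not locally compact, and in this respect it resembles Klee's theorem [12] that noncompact convex sets lack the fixed point property.

Section 2 contains the notation, three conditions on sets of weights, and the lemmas. In Sect. 3 we prove the characterizations, beginning with the locally compact case.

## 2 Preliminaries

Let $X$ be a real reflexive Banach space and $K\subset X$ a nonempty closed convex set. Let $Y\ne\{0\}$ be a normed space, $C\subset Y$ a closed convex pointed cone, and $e\in\operatorname{int}C$. The elements of the convex weak\* compact set
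$$C^{*0}:=\{\xi\in Y^*:\ \xi\ge0\text{ on }C,\ \langle\xi,e\rangle=1\}$$
are called *weights*. We regard each $\alpha\in Y$ as the affine function $\alpha(\xi)=\langle\xi,\alpha\rangle$ on $C^{*0}$. Thus $e$ is the constant $1$, and $\alpha\in\operatorname{int}C$ if and only if $\alpha>0$ on $C^{*0}$.

A mapping $F:K\to2^{L(X,Y)}$ is called *admissible* if it is upper semicontinuous with nonempty compact convex values, in the norm topologies. We consider the problems
$$VVI(K,F)\qquad\text{find }x\in K,\ u\in F(x)\text{ with }\langle u,y-x\rangle\notin-\operatorname{int}C\quad\forall y\in K,$$
$$VI_\xi(K,F)\qquad\text{find }x\in K,\ u\in F(x)\text{ with }\langle\xi u,y-x\rangle\ge0\quad\forall y\in K.$$
By separation (see [14]), their solution sets satisfy $SVVI(K,F)=\bigcup_{\xi\in C^{*0}}SVI_\xi(K,F)$. We compare two statements:

**(V)** $SVVI(K,F)$ is nonempty and bounded.

**(S)** $SVI_\xi(K,F)$ is nonempty and bounded for every $\xi\in C^{*0}$.

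The set $K$ is *well-positioned* [15] if there are $x_0\in X$ and $b\in X^*$ with $\|x-x_0\|\le b(x-x_0)$ on $K$. In that case
$$\|x\|\le b(x)+\text{const}\qquad\forall x\in K.\tag{2.1}$$
The setting of [1] is the following.

**(H)** Either $X$ is finite dimensional, or $K$ is well-positioned and $C^{*0}$ is norm compact.

Under (H), an unbounded $K$ has a nonzero recession cone $K_\infty=\{d:K+\mathbb R_+d\subset K\}$. Local compactness always refers to the norm. By convexity, $K$ is locally compact if and only if its closed bounded subsets are compact.

**Definition 2.1** A mapping $T:K\to2^{X^*}$ is *pseudomonotone* if
$$\langle x^*,y-x\rangle\ge0\ \Longrightarrow\ \langle y^*,y-x\rangle\ge0$$
for all $(x,x^*),(y,y^*)$ in its graph. It is *quasimonotone* if this holds with a strict inequality on the left. Given $W\subset C^{*0}$, we call $F$ *$W$-pseudomonotone* if $\xi F$ is pseudomonotone for every $\xi\in W$. A point $x\in K$ is a *Minty point* if $\langle v,y-x\rangle\notin-\operatorname{int}C$ for all $y\in K$ and $v\in F(y)$.

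Throughout, $W$ is nonempty. The case $W=C^{*0}$ is the scalar $C$-pseudomonotonicity of [1]. We use two known results.

**Lemma 2.1** ([1, Theorems 3.1 and 3.3]) *If (H) holds and $F$ is admissible and $C^{*0}$-pseudomonotone, then (V) and (S) are equivalent.*

**Lemma 2.2** (Aussel and Hadjisavvas [13]) *Let $D\subset X$ be nonempty, convex and weakly compact. Let $T:D\to2^{X^*}$ be quasimonotone and upper semicontinuous with nonempty compact convex values. Then there are $x\in D$ and $x^*\in T(x)$ with $\langle x^*,y-x\rangle\ge0$ for all $y\in D$.*

**Definition 2.2** We consider the following conditions on $W$, in which $\alpha,\beta$ range over $Y$.

**(W1)** Every $\alpha$ attains its minimum over $C^{*0}$ at a point of $W$.

**(W2)** $W$ meets every nonempty set of the form $\{\xi\in C^{*0}:\alpha(\xi)>0>\beta(\xi)\}$.

**(W3)** $W$ meets every nonempty set of the form $\{\xi\in C^{*0}:\alpha(\xi)>0\ge\beta(\xi)\}$.

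Condition (W1) says that $W$ is a boundary of $C^{*0}$ in the sense of [16]. Adding multiples of $e$ to $\beta$ shows that (W3) implies (W2) and, with $\alpha=e$, also (W1).

**Lemma 2.3** *Let $F$ be $W$-pseudomonotone.*

*(i) Under (W1), every point of $SVVI(K,F)$ is a Minty point.*

*(ii) Under (W2), $\xi F$ is quasimonotone for every weight $\xi$.*

*(iii) Under (W3), $\xi F$ is pseudomonotone for every weight $\xi$.*

*Proof* Take $u\in F(x)$ and $v\in F(y)$, and put $\alpha=\langle v,x-y\rangle$, $\beta=\langle u,x-y\rangle$. By assumption, $W$ misses $\{\alpha>0\ge\beta\}$. This gives (ii) and (iii). If $\alpha\in\operatorname{int}C$, then $\beta>0$ on $W$, and (W1) gives $\beta\in\operatorname{int}C$. This proves (i). □

**Lemma 2.4** *(i) If (W2) fails, there are $\tau,\sigma\in Y$ and a weight $\xi_0$ such that*
$$\sigma\ge0\text{ on }C^{*0},\qquad\tau(\xi_0)=\sigma(\xi_0)=0,\qquad\max\{|\tau|,\sigma\}\ge1\text{ on }W.\tag{2.2}$$

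*(ii) If (W3) fails, one of the following holds.*

*(a) There are $\alpha,\beta\in Y$ such that $\beta\ge0$, $\beta\not\equiv0$, and $\{\alpha>0,\ \beta=0\}$ is nonempty and misses $W$.*

*(b) There are $\tau,\sigma,\xi_0$ as in (2.2) and a weight $\xi_1$ with $\sigma(\xi_1)=0$ and $\tau(\xi_1)\ge1$.*

*Proof* (i) Let $\alpha,\beta$ violate (W2). The image $\Pi$ of $C^{*0}$ under $(\alpha,\beta)$ is a compact convex subset of $\mathbb R^2$. It meets an open quadrant that the image of $W$ misses. This quadrant is connected and unbounded, so it contains a boundary point $p$ of $\Pi$. Choose affine coordinates $(\tau,\sigma)$ with origin $p$ and with $\sigma\ge0$ on $\Pi$. After rescaling, the square $\max\{|\tau|,|\sigma|\}<1$ lies in the quadrant, and (2.2) follows.

(ii) If (W1) fails for $\gamma\in Y$, then (a) holds with $\alpha=e$ and $\beta=\gamma-(\min\gamma)e$.

If (W1) holds and (W2) fails, take $\tau,\sigma$ from (i). By (W1), $\sigma$ vanishes at some $\xi_1\in W$. Then $|\tau(\xi_1)|\ge1$, and (b) holds after a possible change of sign of $\tau$.

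Finally, let (W1) and (W2) hold, and let $\alpha,\beta$ violate (W3). Then $\{\alpha>0>\beta\}$ is empty. So any point of $\{\alpha>0\ge\beta\}$ is a local, hence global, minimizer of $\beta$, with value $0$. If $\beta\equiv0$, then $W$ misses $\{\alpha>0\}$, contrary to (W1) for $-\alpha$. Thus (a) holds. □

**Example 2.1** Let $C=\mathbb R^m_+$, $m\ge2$, and $e=(1,\dots,1)$, so that $C^{*0}$ is the standard simplex. Then (W1) means that $W$ contains the vertices.

Condition (W2) means that the closure of $W$ contains the edges. Indeed, if $\alpha(\xi)>0>\beta(\xi)$, then $\alpha$ attains its maximum over the polytope $\{\beta\le\beta(\xi)\}$ on an edge of the simplex. So every nonempty set in (W2) is a relatively open set meeting an edge. Conversely, the sets $\{|\xi_j-t|+\sum_{k\ne i,j}\xi_k<\delta\}$ have the form in (W2). They form a neighborhood base at $(1-t)e_i+te_j$.

Condition (W3) is the conjunction of (W1) and (W2). This follows from the last paragraph of the preceding proof, since a nonempty set $\{\alpha>0,\beta=0\}$ with $\beta\ge0$ contains a vertex.

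The next lemma requires no monotonicity.

**Lemma 2.5** *Let $K$ be locally compact, $F$ admissible, and $x_0$ a Minty point. Let $\Omega\ni x_0$ be a bounded relatively open subset of $K$ whose relative boundary misses $SVVI(K,F)$. Then*

*(i) $SVI_\xi(K,F)$ meets $\Omega$ for every weight $\xi$;*

*(ii) for every $d\in K_\infty\setminus\{0\}$ there is $u\in F(K)$ with $\langle u,d\rangle\in\operatorname{int}C$.*

*If $K$ is compact and $\Omega=K$, then (i) holds without a Minty point.*

*Proof* (i) Suppose that $SVI_\xi(K,F)$ misses $\Omega$. Then the graph $\Gamma$ of $F$ is covered by the following relatively open sets, where $z$ ranges over $K$:
$$\Gamma_0=\{(x,u):x\notin\overline\Omega\},\qquad\Gamma_z=\{(x,u):\langle u,z-x\rangle\in-\operatorname{int}C\},$$
$$\Gamma'_z=\{(x,u):x\in\Omega,\ \langle\xi u,z-x\rangle<0\}.$$
Attach the point $x_0$ to $\Gamma_0$, and the point $z$ to $\Gamma_z$ and $\Gamma'_z$. Since $\Gamma\setminus\Gamma_0$ is compact, there is a finite subcover. Let $(\lambda_i)$ be a subordinate partition of unity and $p_i$ the attached points. Then $\Phi=\sum\lambda_ip_i$ maps $\Gamma$ continuously into a compact convex set $D\subset K$.

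The closed convex hull $U$ of $F(D)$ in the completion of $L(X,Y)$ is compact. By Dugundji's theorem [17], the restriction of $\Phi$ to $\Gamma\cap(D\times U)$ extends to a continuous map $\widetilde\Phi:D\times U\to D$. The Kakutani–Fan–Glicksberg theorem [18], applied to $(x,u)\mapsto\{\widetilde\Phi(x,u)\}\times F(x)$, gives $(x,u)\in\Gamma$ with
$$\sum_i\lambda_i(x,u)(p_i-x)=0.\tag{2.3}$$

Suppose that $x\notin\overline\Omega$. Then (2.3) reads $\lambda_0(x-x_0)=\sum\lambda_z(z-x)$, where only sets $\Gamma_z$ contribute to the sum. As $x\ne x_0$, some $\lambda_z$ is positive. Hence $\lambda_0\langle u,x-x_0\rangle\in-\operatorname{int}C$, which is impossible for a Minty point.

So $x\in\overline\Omega$. Now every $p_i$ with positive coefficient satisfies $\langle\xi u,p_i-x\rangle<0$, contrary to (2.3). This proves (i). If $\Omega=K$, then $\Gamma_0$ is empty and $x_0$ is not used.

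(ii) Replace the sets $\Gamma'_z$ by the single set $\{(x,u):x\in\Omega\}$, and attach to it the variable point $x+d$. The range of $\Phi$ still lies in a compact convex subset of $K$. We obtain (2.3) and $x\in\overline\Omega$ as before, so $\lambda d=\sum\lambda_z(x-z)$ with $\lambda+\sum\lambda_z=1$. Since $d\ne0$, some $\lambda_z$ is positive. Thus $\langle u,d\rangle\in\operatorname{int}C$. □

**Lemma 2.6** *If $F$ is admissible, every Minty point belongs to $SVVI(K,F)$.*

*Proof* Let $x_0$ be a Minty point and $E\ni x_0$ a finite dimensional subspace. Apply Lemma 2.5(i) to balls in $K\cap E$ centered at $x_0$. It shows that $SVVI(K\cap E,F)$ has points arbitrarily close to $x_0$. The graph of $F$ over a compact set is compact, so passing to a limit shows that
$$U_E=\{u\in F(x_0):\langle u,y-x_0\rangle\notin-\operatorname{int}C\ \ \forall y\in K\cap E\}$$
is nonempty. The compact sets $U_E$ decrease as $E$ increases, and hence have a common point. □

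A positive function times a monotone operator is pseudomonotone. We need two further tests. When $x,y$ are given, we write $\Delta f=f(y)-f(x)$.

**Lemma 2.7** *Let $D\subset X$ be convex, and let all operators below be single-valued.*

*(i) If $T$ is pseudomonotone on the part of $D$ in each of the two closed half-spaces of a hyperplane, then it is pseudomonotone on $D$.*

*(ii) Let $N,J:D\to X^*$ and $a,\varphi:D\to\mathbb R$ satisfy $|a|\ge\frac12$ and $|\varphi|\le\frac14$. Put $T^0=N+aJ$, and suppose that for all $x,y\in D$,*
$$\langle\Delta J,y-x\rangle=0,\qquad 4|\Delta\varphi|\,|\langle N(x),y-x\rangle|\le\langle\Delta T^0,y-x\rangle.$$
*Then $T^0+\varphi J$ is pseudomonotone on $D$.*

*Proof* (i) If $x,y$ lie strictly on opposite sides, let $z$ be the point of $[x,y]$ on the hyperplane. Apply the definition to $x,z$ and then to $z,y$.

(ii) The hypothesis makes $T^0$ monotone. Suppose that pseudomonotonicity fails at $x,y$, and put $\zeta=\langle J(x),y-x\rangle=\langle J(y),y-x\rangle$. Then
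$$-\varphi(x)\zeta\le\langle T^0(x),y-x\rangle\le\langle T^0(y),y-x\rangle<-\varphi(y)\zeta.$$
Hence $|\langle T^0(x),y-x\rangle|\le|\zeta|/4$, and so $|\zeta|\le4|\langle N(x),y-x\rangle|$. The same chain gives
$$\langle\Delta T^0,y-x\rangle<|\Delta\varphi||\zeta|\le4|\Delta\varphi|\,|\langle N(x),y-x\rangle|,$$
a contradiction. □

Our counterexamples are built from affine families of scalar operators. Given continuous $T_0,T_1,T_2:K\to X^*$ and $\alpha,\beta\in Y$, the formula
$$\langle F(x),z\rangle=\langle T_0(x),z\rangle e+\langle T_1(x),z\rangle\alpha+\langle T_2(x),z\rangle\beta\tag{2.4}$$
defines a single-valued continuous $F$ with $\xi F=T_0+\alpha(\xi)T_1+\beta(\xi)T_2$.

## 3 Sharp pseudomonotonicity assumptions for (VVI)

We begin with the implication from (V) to (S) on locally compact sets. These include all closed convex sets in finite dimensional spaces.

**Theorem 3.1** *Let $K$ be unbounded and locally compact. Then (V) implies (S) for all admissible $W$-pseudomonotone mappings on $K$ if and only if (W1) holds. The necessity of (W1) holds for every unbounded $K$.*

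*Proof* Assume (W1) and (V). By Lemma 2.3(i), any $x_0\in SVVI(K,F)$ is a Minty point. Apply Lemma 2.5(i) to the intersection of $K$ with an open ball containing $SVVI(K,F)$. Every $SVI_\xi(K,F)$ is then nonempty, and it is bounded as a subset of $SVVI(K,F)$.

If (W1) fails, there is $\beta\in Y$ with minimum $0$ and with $\beta>0$ on $W$. Since $K$ is unbounded, some $f\in X^*$ is unbounded below on $K$. Fix $x_0\in K$ and use (2.4) to define $F$ by
$$\xi F(x)=(\beta(\xi)+\|x-x_0\|)f.$$
For $\xi\in W$ this is a positive multiple of $f$, so it is pseudomonotone and has no solution. On the other hand, $SVVI(K,F)=\{x_0\}$. □

**Remark 3.1** For $C=\mathbb R^m_+$, Theorem 3.1 gives the implication (V)⇒(S) of [1, Theorem 3.1] when only the $m$ components of $F$ are pseudomonotone. The other scalarizations need not even be quasimonotone.

The opposite implication admits no such improvement.

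**Theorem 3.2** *Assume (H), and let $K$ be unbounded with $\dim K\ge2$. The following statements are equivalent.*

*(i) (S) implies (V) for all admissible $W$-pseudomonotone mappings on $K$.*

*(ii) $W$ satisfies (W3).*

*(iii) Every admissible $W$-pseudomonotone mapping on $K$ is $C^{*0}$-pseudomonotone.*

*Proof* Lemmas 2.3(iii) and 2.1 give (ii)⇒(iii)⇒(i). Suppose that (W3) fails. We construct a counterexample to (i).

*Step 1: reduction.* There are $n\ge2$ and a continuous affine map $P:X\to\mathbb R^n$ such that $K'=P(K)$ satisfies
$$0\in\operatorname{int}K',\qquad K'+\mathbb R_+e_1\subset K',$$
and bounded subsets of $K'$ have bounded preimages in $K$.

To see this, take $d\in K_\infty\setminus\{0\}$. If $X$ is finite dimensional, choose affine coordinates on the affine hull of $K$, with origin in the relative interior and first basis vector $d$. Otherwise take $b$ from (2.1), so that $b(d)>0$, and take $c\in X^*$ vanishing at $d$ and nonconstant on $K$. Then a translate of $(b/b(d),c)$ has the required properties.

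Let $P_0$ be the linear part of $P$. Passing from an operator $T$ on $K'$ to $P_0^*\circ T\circ P$ preserves pseudomonotonicity and replaces solution sets by their preimages. So it is enough to work on $K'$, whose closedness will not be used. We write $x=(t,w)\in\mathbb R\times\mathbb R^{n-1}$ and treat the two cases of Lemma 2.4(ii).

*Step 2: case (a).* Rescale $\alpha$ so that $\alpha(\xi_0)\ge1$ and $\beta(\xi_0)=0$ for some weight $\xi_0$. Writing $\alpha,\beta$ for $\alpha(\xi),\beta(\xi)$, put
$$\phi_\xi(t)=t\Big(\frac t{1+t}-\alpha+\beta t\Big)-\beta,\qquad
T_\xi(t,w)=\begin{cases}(\phi_\xi(t)-|w|^2,\ tw),&t\ge0,\\ (t-\beta-|w|^2,\ 0),&t\le0.\end{cases}$$
This continuous family has the form (2.4). The function $\phi_\xi(t)/t$ has positive derivative for $t>0$. On $\{t>0\}$, the quadratic form of the Jacobian of $T_\xi/t$ at a vector $(v_1,v')$ equals
$$\big(\phi_\xi(t)/t\big)'\,v_1^2+|v'-v_1w/t|^2\ge0.$$
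Thus $T_\xi/t$ is monotone there.

Let $\xi\in W$ and $\langle T_\xi(x),y-x\rangle\ge0$. First let $x,y\in\{t\ge0\}$. There are three possibilities.

- If $x\in\{t>0\}$, then $\langle T_\xi(y),y-x\rangle\ge0$ by monotonicity of $T_\xi/t$ on $[x,y)$ and continuity.
- If $x\in\{t=0\}$ and $T_\xi(x)\ne0$, then $y\in\{t=0\}$ and $\langle T_\xi(y),y-x\rangle=0$.
- If $x\in\{t=0\}$ and $T_\xi(x)=0$, then $x=0$ and $\beta=0$. Hence $\alpha\le0$, and $\langle T_\xi(y),y\rangle=t\phi_\xi(t)\ge0$ for $y=(t,w)$.

Next let $x,y\in\{t\le0\}$. There $T_\xi$ is a nonpositive multiple of $e_1$ and can vanish only at $0$. So $y-x$ has nonpositive first coordinate, and again $\langle T_\xi(y),y-x\rangle\ge0$. By Lemma 2.7(i), $T_\xi$ is pseudomonotone.

Now let $\xi$ be any weight. A solution $x=(t,w)$ satisfies $\langle T_\xi(x),e_1\rangle\ge0$ and $\langle T_\xi(x),x\rangle\le0$. For $t\le0$ this forces $x=0$ and $\beta=0$. For $t>0$ it gives $|w|^2\le\phi_\xi(t)\le0$. So the solutions are exactly the points $te_1$ with $t\ge0$ and $\phi_\xi(t)=0$. There is one if $\beta>0$, and there are one or two if $\beta=0$. Thus (S) holds.

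Choose $\xi_1$ with $\beta(\xi_1)>0$. For every large $t$ we have $\phi_{\xi_0}(t)<0<\phi_{\xi_1}(t)$. Hence $te_1$ is a solution for some weight in $[\xi_0,\xi_1]$, and (V) fails.

*Step 3: case (b).* Put
$$Jx=(-w_1,t,0,\dots,0),\quad h(x)=|w|^2-t-1,\quad m(x)=(\exp h(x)-1)_+,\quad\psi(x)=\frac1{1+|x|}.$$
Let $M=m\nabla h$, and use (2.4) with the family
$$T_{\tau,\sigma}(x)=M(x)+\sigma x+\Big(\tau-\frac{\psi(x)}{12}\Big)Jx.$$
Fix $x,y$, and write $r=|\Delta h|$, $q=|\Delta w|$ and $\omega=r\min\{1,r\}$. We have
$$\langle\nabla h(x),y-x\rangle=\Delta h-q^2,\qquad\langle\nabla h(y),y-x\rangle=\Delta h+q^2.$$
If $\Delta h\ge0$, then $m(y)\ge m(x)\exp r$. If $\Delta h\le0$, then $m(y)\le m(x)\exp(-r)$. In both cases $\Delta m\,\Delta h\ge m(x)\omega/2$. Therefore
$$\langle\Delta M,y-x\rangle=\Delta m\,\Delta h+(m(x)+m(y))q^2\ge m(x)(\omega/2+q^2).\tag{3.1}$$
Moreover,
$$|\Delta\psi|\le\frac{|y-x|}{(1+|x|)(1+|y|)},\qquad|y-x|\le r+(1+|x|+|y|)q.$$
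Hence $|x||\Delta\psi|\le|y-x|$ and $|\Delta\psi|\le\min\{1,r+q\}$. Considering $r\ge1$ and $r<1$ separately, we get $|\Delta\psi|(r+q^2)\le\frac32(\omega+q^2)$. With (3.1), this shows that $N(x)=M(x)+\sigma x$ satisfies
$$|\Delta\psi|\,|\langle N(x),y-x\rangle|\le3\langle\Delta N,y-x\rangle\qquad(\sigma\ge0).$$
By Lemma 2.7(ii), with $a=\tau$ and $\varphi=-\psi/12$, the operator $T_{\tau,\sigma}$ is pseudomonotone if $|\tau|\ge1$. If $\sigma\ge1$ it is monotone, because
$$|\langle\Delta(\psi J),y-x\rangle|=|\Delta\psi|\,|\langle Jx,y-x\rangle|\le|y-x|^2.$$
So $F$ is $W$-pseudomonotone by (2.2).

The origin is a solution for every weight. By convexity of $h$,
$$\langle T_{\tau,\sigma}(x),x\rangle\ge m(x)(h(x)+1)+\sigma|x|^2\ge0.$$
Thus any solution $x$ satisfies $\langle T_{\tau,\sigma}(x),x\rangle=0$, $h(x)\le0$ and $\sigma x=0$. Since $0\in\operatorname{int}K'$, it also satisfies $T_{\tau,\sigma}(x)=0$. It therefore lies in
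$$\{t=0,\ |w|\le1\}\cup\{\psi=12\tau\},$$
which is bounded. Hence (S) holds. For each $t\ge0$, some weight in $[\xi_0,\xi_1]$ has $\sigma=0$ and $\tau=\psi(te_1)/12$, and $te_1$ solves the corresponding problem. So (V) fails. □

The idea of Step 3 is easiest to see in the plane.

**Example 3.1** Let $K=X=\mathbb R^2$, $C=\mathbb R^2_+$ and $0<\delta<1$. Let $J$ be the rotation through a right angle, and put
$$F_1(x)=\Big(1-\frac\delta{1+|x|^2}\Big)Jx,\qquad F_2(x)=\Big(-1-\frac\delta{1+|x|^2}\Big)Jx.$$
Unless $0<\xi_1-\xi_2\le\delta$, the operator $\xi F$ is a positive multiple of $J$ or of $-J$, and so is pseudomonotone. Each $SVI_\xi(K,F)$ consists of the origin and at most one circle. Nevertheless $SVVI(K,F)=\mathbb R^2$.

**Remark 3.2** The assumption $\dim K\ge2$ cannot be dropped. Let $K\subset\mathbb R$ and $C=\mathbb R^m_+$, let the components of $F$ be pseudomonotone, and assume (S). Each component is positive to the right of its solution set and negative to the left. So $SVVI(K,F)$ lies in the convex hull of these $m$ sets, and (V) holds.

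We now turn to sets that are not locally compact.

**Theorem 3.3** *Let $K$ be well-positioned and not locally compact. There are $x_0\in K$, $b\in X^*$ and continuous $G,H:K\to X^*$ such that the operators $T_{\tau,\sigma}=G+\tau b+\sigma H$, where $\tau\in\mathbb R$ and $\sigma\ge0$, have the following properties.*

*(i) $T_{\tau,\sigma}$ is pseudomonotone whenever $\max\{|\tau|,\sigma\}\ge1$.*

*(ii) The variational inequality for $T_{0,0}$ on $K$ has no solution.*

*(iii) For every bounded set of parameters there is $\rho$ such that, for those parameters, $\langle T_{\tau,\sigma}(x),x-x_0\rangle>0$ whenever $x\in K$ and $\|x-x_0\|>\rho$.*

*Proof* We first build a convex function whose supremum on a section of $K$ is not attained. We then build a monotone operator whose solutions on nearby sections approach that supremum.

*Step 1: a noncompact section.* If $K$ is unbounded, take $b$ from (2.1). Otherwise take any $b\in X^*$ that is nonconstant on $K$. Fix a level strictly between two values of $b$ on $K$.

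There is a bounded sequence in $K$ with no convergent subsequence, and we may assume that it lies on one closed side of this level. Join its terms to a fixed point of $K$ strictly on the other side. The segments cross the level at parameters bounded away from $0$, so the crossing points have no convergent subsequence either.

By reflexivity, after translating $K$ and rescaling $b$ we may assume the following. The bounded set $K_0=K\cap\{b=0\}$ contains $x_0=0$ and a weakly null sequence $(z_n)$ with $\inf\|z_n\|>0$. There is $\bar x\in K$ with $b(\bar x)=1$. The set $K_1=K\cap\{b\le1\}$ is bounded, and $\|x\|\le\text{const}\cdot b(x)$ on $K\setminus K_1$.

*Step 2: slowly varying functionals.* Take norming functionals for the $z_n$, pass to a weakly convergent subsequence, subtract the limit and normalize. This gives a weakly null sequence $(h_n)$ in $X^*$ with $h_n(z_n)=1$. After passing to a further subsequence, $|h_n(z_{n+1})|\le\frac12$ and $|h_{n+1}(z_n)|\le\frac12$. Every functional in $[h_n,h_{n+1}]$ is then at least $\frac14$ at $(z_n+z_{n+1})/2$.

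Divide $[h_n,h_{n+1}]$ into $n$ equal parts, list all division points in order, and divide each by its maximum on $K_0$. We obtain a bounded sequence $(f_k)_{k\ge1}$ in $X^*$ and points $y_k\in K_0$ with
$$f_k\rightharpoonup0,\qquad\|f_{k+1}-f_k\|\to0,\qquad f_k(y_k)=\max_{K_0}f_k=1.\tag{3.2}$$

*Step 3: a smooth convex function.* Put $\eta_k=1/k$ and $\ell_k=f_k-2\eta_k$ for $k\ge1$, and put $\eta_0=\frac14$, $\ell_0\equiv\frac12$. We smooth $\sup_k\ell_k$ by a device familiar from renorming theory (cf. [19]). The sum
$$\Theta(x,r)=\sum_{k\ge0}\eta_k^{-2}\big(\ell_k(x)+\eta_k-r\big)_+^2$$
is locally finite on $X\times(\frac14,\infty)$, by (3.2). It is therefore convex and $C^1$ there. Also $\Theta(x,\frac12)\ge1$, $\Theta(x,r)=0$ for large $r$, and $\partial_r\Theta<0$ wherever $\Theta>0$.

So $\Theta(x,g(x))=1$ defines a $C^1$ function $g\ge\frac12$. It is convex, since its epigraph is $\{\Theta\le1\}$. It is Lipschitz, since $g'(x)$ is a convex combination of $0$ and the $f_k$. At $r=g(x)$, every term of the sum is at most $1$ and some term is positive. Hence
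$$g\ge\ell_k\ \text{ on }X\text{ for all }k,\qquad g<1\ \text{ on }K_0.\tag{3.3}$$
If $x\in K$ and $s=b(x)\le0$, then $(x+|s|\bar x)/(1+|s|)$ belongs to $K_0$ and lies within $|s|\operatorname{diam}K_1$ of $x$. So there is $L>0$ with
$$g(x)-1+Lb(x)<0\qquad\text{for }x\in K,\ b(x)\le0.\tag{3.4}$$

Define $\psi=(g-1)\min\{1,(1-b)_+\}$ and, for $k\ge1$,
$$V_k=(g-\ell_k)^2+(1-f_k)^2+b^2,\qquad D_k(x,y)=\Delta V_k-\langle V_k'(x),y-x\rangle.$$
The functions $V_k$ and their derivatives are bounded on bounded sets, uniformly in $k$. Since $g-\ell_k$ is nonnegative and convex,
$$D_k(x,y)\ge(\Delta g-\Delta f_k)^2+(\Delta f_k)^2+(\Delta b)^2.$$
For $x,y\in K_1$, each of $|\Delta\psi|$, $|\Delta b|$ and $|\Delta V_k|$ is thus at most a constant times $D_k(x,y)^{1/2}$. Moreover, $\psi$ is bounded on $K_1$ and $\langle V_k'(x),y-x\rangle=\Delta V_k-D_k(x,y)$. So there is $c$, independent of $k$, with
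$$|\Delta\psi|\big(|\Delta b|+|\langle V_k'(x),y-x\rangle|\big)\le cD_k(x,y)\qquad\forall x,y\in K_1.\tag{3.5}$$

*Step 4: a monotone operator.* Let $A>0$ bound all $V_k$ on $K_1$. Put
$$\delta_k=\frac{2^{-k-1}}A,\qquad\theta_k=b-2^{-k}+\delta_kV_k,\qquad\lambda_k=\frac{(\theta_k)_+}{k!},\qquad\mu_k=\delta_k\lambda_k,$$
$$M=\sum_{k\ge1}\lambda_k\theta_k'=\Big(\sum_k\lambda_k\Big)b+\sum_k\mu_kV_k'.$$
The series converge uniformly on bounded sets, so $M$ is continuous. On $K_1$ we have
$$b-2^{-k}\le\theta_k\le b-2^{-k-1}.\tag{3.6}$$
In particular, $M=0$ on $K\cap\{b\le0\}$. The contribution of the $k$th term to $\langle\Delta M,y-x\rangle$ is
$$\Delta\lambda_k\,\Delta\theta_k+\mu_k(x)D_k(x,y)+\mu_k(y)D_k(y,x).$$
Each of these three terms is nonnegative, and so
$$\langle\Delta M,y-x\rangle\ge\sum_k\mu_k(x)D_k(x,y)\ge0.\tag{3.7}$$

Call $x\in K$ *stationary* if $\langle M(x),y-x\rangle\ge0$ for all $y\in K$ with $b(y)=b(x)$. For $0<s\le1$ put
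$$\gamma(s)=\sup\{(1-g(x))_+:\ x\text{ stationary},\ 0<b(x)\le s\},$$
with $\sup\emptyset=0$. We claim that $\gamma(s)\to0$ as $s\downarrow0$.

Let $x$ be stationary, with $s=b(x)\in(2^{-j},2^{-j+1}]$ and $j\ge2$. By (3.6), $\mu_k(x)=0$ for $k\le j-2$, while $\theta_{j+1}(x)>2^{-j-1}$ and $\theta_k(x)\le2^{-j+1}$ for all $k$. It follows that $\mu_{j+1}(x)>0$ and
$$\sum_{k\ge j+2}\mu_k(x)\le\frac4{j+2}\,\mu_{j+1}(x).$$
Test stationarity with $y=(1-s)y_j+s\bar x$. Convexity gives $\sum\mu_k(x)V_k(x)\le\sum\mu_k(x)V_k(y)$, and hence
$$\min_{|k-j|\le1}V_k(x)\le\max_{|k-j|\le1}V_k(y)+\frac{4A}{j+2}.$$
As $j\to\infty$, (3.2) gives $f_k(y)\to1$ for $|k-j|\le1$, and (3.3) gives $\ell_k(y)\le g(y)\le1+O(s)$. So the right side tends to $0$, uniformly in $x$. Since $g(x)\ge1-V_k(x)^{1/2}-2\eta_k$, the claim follows.

We can therefore choose a continuous nondecreasing $\kappa:\mathbb R\to\mathbb R$ such that $\kappa(s)=Ls$ for $s\le0$, $\kappa(s)\ge s$ for $s\ge0$, and $\kappa>\gamma$ on $(0,1]$. For a small $\varepsilon>0$, define
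$$G(x)=\varepsilon M(x)+\varepsilon\big(\kappa(b(x))+\psi(x)\big)b,\qquad H=V_1'.$$

*Step 5: proof of (i).* Put $T^0=T_{\tau,\sigma}-\varepsilon\psi b$. By (3.7),
$$\langle\Delta T^0,y-x\rangle\ge\varepsilon\sum_k\mu_k(x)D_k(x,y)+\sigma D_1(x,y).\tag{3.8}$$
On $K\cap\{b\ge1\}$ we have $\psi=0$, so $T_{\tau,\sigma}$ is monotone there. By Lemma 2.7(i), it remains to consider $K_1$.

Choose $\varepsilon$ so that $4\varepsilon c\le1$ and, on $K_1$,
$$\varepsilon|\psi|\le\tfrac14,\qquad\varepsilon\Big|\sum_k\lambda_k+\kappa\circ b\Big|\le\tfrac12.$$
If $\sigma\ge1$, then (3.5) and (3.8) show that $T_{\tau,\sigma}$ is monotone on $K_1$. If $|\tau|\ge1$, they show that Lemma 2.7(ii) applies with
$$J\equiv b,\qquad N=\varepsilon\sum_k\mu_kV_k'+\sigma V_1',\qquad a=\tau+\varepsilon\Big(\sum_k\lambda_k+\kappa\circ b\Big),\qquad\varphi=\varepsilon\psi.$$

*Step 6: proof of (ii) and (iii).* Suppose that $x$ solves the problem for $G=T_{0,0}$, and let $s=b(x)$. If $s\le0$, then $G(x)$ is a negative multiple of $b$ by (3.4). So $\langle G(x),\bar x-x\rangle<0$, a contradiction.

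If $s>0$, then $\kappa(s)+\psi(x)>0$. For $s\ge1$ this holds because $\psi(x)=0$. For $s<1$ it holds because $x$ is stationary, so that $\psi(x)\ge-\gamma(s)$. Since $M$ is monotone and $M(0)=0$, we obtain $\langle G(x),x\rangle>0$. This contradicts the variational inequality at $y=0$ and proves (ii).

Finally, for $x\in K$ with $s=b(x)\ge1$,
$$\langle T_{\tau,\sigma}(x),x\rangle\ge\varepsilon s^2+\tau s+\sigma\langle H(0),x\rangle.$$
As $\|x\|=O(s)$ and $K_1$ is bounded, (iii) follows. □

We can now characterize the implication from (V) to (S) in the whole setting of [1].

**Theorem 3.4** *Assume (H). Then (V) implies (S) for all admissible $W$-pseudomonotone mappings on $K$ if and only if both of the following hold:*

*(i) $K$ is bounded or $W$ satisfies (W1);*

*(ii) $K$ is locally compact or $W$ satisfies (W2).*

*Proof* The necessity of (i) is part of Theorem 3.1. Suppose that (ii) fails. Take $\tau,\sigma,\xi_0$ from (2.2), and define $F$ by (2.4) from the family in Theorem 3.3. Then $F$ is $W$-pseudomonotone and $SVI_{\xi_0}(K,F)=\emptyset$. By Theorem 3.3(iii), $SVVI(K,F)$ lies in a ball of some radius $\rho$ about $x_0$.

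For $\xi\in W$, Lemma 2.2 gives a solution on the intersection of $K$ with the concentric ball of radius $\rho+1$. By Theorem 3.3(iii) it lies in the smaller ball, and so it solves the problem on $K$. Thus (V) holds and (S) fails.

Conversely, assume (i), (ii) and (V), and fix a weight $\xi$. It suffices to show that $SVI_\xi(K,F)\ne\emptyset$. If $K$ is compact, this is the last assertion of Lemma 2.5. If $K$ is unbounded and locally compact, it is Theorem 3.1. If $K$ is bounded and not compact, it follows from Lemmas 2.3(ii) and 2.2.

In the remaining case, (W1) and (W2) hold, $C^{*0}$ is norm compact, and there is $b$ as in (2.1). We first show that
$$\forall d\in K_\infty\setminus\{0\}\quad\exists v\in F(K):\quad\langle v,d\rangle\in\operatorname{int}C.\tag{3.9}$$
Suppose that $d$ violates (3.9). Take $x_0\in SVVI(K,F)$ and a number $r$ greater than the supremum of $b$ on $SVVI(K,F)$. For each finite dimensional subspace $E$ containing $x_0$ and $d$, apply Lemma 2.5(ii) to $K\cap E$ with $\Omega=K\cap E\cap\{b<r\}$. Its conclusion fails, so there is $x_E\in SVVI(K\cap E,F)$ with $b(x_E)=r$. By Lemma 2.3(i), $x_E$ is a Minty point for $K\cap E$.

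The bounded net $(x_E)$ has a weak cluster point $x\in K$, and $b(x)=r$. Fix $y\in K$ and $v\in F(y)$. Since $C^{*0}$ is norm compact, the function
$$z\mapsto\max_{\eta\in C^{*0}}\langle\eta v,y-z\rangle$$
is weakly continuous on bounded sets. It is nonnegative at $x_E$ whenever $y\in E$, and hence at $x$. So $x$ is a Minty point. By Lemma 2.6, $x\in SVVI(K,F)$, contrary to the choice of $r$. This proves (3.9).

Now suppose that $SVI_\xi(K,F)=\emptyset$. For large $k$, Lemmas 2.3(ii) and 2.2 give a solution $(x_k,u_k)$ of $VI_\xi(K\cap\{b\le k\},F)$. Let $y\in K$ with $b(y)<k$. If $\langle\xi u_k,y-x_k\rangle=0$, then $y$ is a local, hence global, minimizer of $\xi u_k$ on $K$. Then $x_k$ is a global minimizer too, which is excluded.

Thus $\langle\xi u_k,y-x_k\rangle>0$ for all such $y$. In particular $b(x_k)=k$, and quasimonotonicity gives
$$\langle\xi v,y-x_k\rangle\ge0\qquad\text{for }y\in K,\ b(y)<k,\ v\in F(y).$$
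By (2.1), a subsequence of $(x_k/k)$ converges weakly to some $d\in K_\infty$ with $b(d)=1$. Dividing the last inequality by $k$, we obtain $\langle\xi v,d\rangle\le0$ for all $v\in F(K)$. This contradicts (3.9). □

**Remark 3.3** Property (3.9) is the condition $K_\infty\cap(F(K))_C^{w\circ}=\{0\}$ that was assumed in [8] and removed in [1]. Its proof above does not use (W2), and in finite dimensions it follows directly from Lemma 2.5(ii). So under (H) and (W1), this condition is a consequence of (V) for every admissible $W$-pseudomonotone $F$.

Combining Theorems 3.2 and 3.4 with Example 2.1, and noting that (S) trivially implies (V) for bounded $K$, we obtain the following.

**Corollary 3.1** *Let $C=\mathbb R^m_+$ with $m\ge2$, assume (H), and let $\dim K\ge2$. Each implication holds for all admissible $W$-pseudomonotone mappings on $K$ exactly under the condition shown below. Here "vertices" means that $W$ contains the vertices of the simplex, and "edges" means that the closure of $W$ contains its edges.*

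| $K$ | (V) ⇒ (S) | (S) ⇒ (V) |
|---|---|---|
| compact | no condition | no condition |
| bounded, not compact | edges | no condition |
| unbounded, locally compact | vertices | vertices and edges |
| unbounded, not locally compact | vertices and edges | vertices and edges |

*In particular, (V) implies (S) for all admissible mappings with pseudomonotone components if and only if $K$ is locally compact. The two statements are equivalent for all such mappings if and only if $K$ is compact.*
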